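\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{\LARGE \bf Guarding a Translating Disk with a Team of\\ Attached Defenders is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Target-guarding differential game between two teams. The Defenders are attached to the perimeter of a translating convex Target, each can capture one Attacker, and the payoff is the number of Attackers that get through. The Attackers are faster than the Target and, relative to it, slower than the Defenders. For every fixed choice of such rational speeds, we prove that computing the Value is NP-hard when the Target is a disk and the agents of each team are identical. With $N$ Defenders and $M$ Attackers, even approximation within an additive error $(N+M)^{1-\varepsilon}$ is NP-hard. The stationary case is the standard multiplayer perimeter-defense game, so its known polynomial-time solution for special initial conditions cannot be extended to all of them unless $\mathrm{P}=\mathrm{NP}$. The proof uses a new Defender strategy obtained by unrolling the perimeter. For any convex Target, this strategy is optimal whenever some point of the perimeter is uncontested, in a sense that we define.
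\end{abstract}

\section{INTRODUCTION}

Target-guarding games, which go back to Isaacs \cite{Isaacs}, model the protection of borders, facilities and convoys. In \emph{perimeter-defense} games the Defenders may move only along the boundary of the Target. The game against one Attacker is well understood for stationary circular and convex Targets \cite{VonMoll,SK19}. Das and Shishika \cite{DS} introduced a Defender that is carried by a moving Target, and they solved the one-on-one game for a translating segment. They proposed other shapes and teams of agents as the next problems.

Team games are usually approached by solving small subgames and then assigning Defenders to Attackers \cite{Chen,Garcia}. For a stationary convex perimeter, Shishika and Kumar \cite{SK18} added the pincer maneuver of two Defenders and obtained a lower bound on the score from a decomposition into local games. Shishika, Paulos and Kumar \cite{SPK} asked for the Value and the optimal strategies from a given initial condition. They found a polynomial-time defense that meets the lower bound, provided that no local region has a surplus of more than one Attacker once the uncapturable Attackers are discarded. The remaining initial conditions were left unsolved.

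Hardness is known for some related problems. The assignment problems used by particular defense methods can be NP-hard \cite{SK18,Yan}, but they only bound the Value. The hardness results of Abel et al.\ \cite{Abel} for multiplayer escape games use specially built domains. To our knowledge, the complexity of the perimeter-defense game itself was not known. On a disk with identical agents, its only data are the starting positions.

Under the speed assumptions of \cite{DS}, with a stationary Target also allowed, this paper contributes:
(i) a proof that the Value for a disk is NP-hard to compute, or to approximate within an additive error $(N+M)^{1-\varepsilon}$, for all fixed rational speeds;
(ii) a Defender strategy with a guaranteed score for every convex Target and initial condition, which is optimal if some point of the perimeter is uncontested; and
(iii) an example where this guarantee is exact and exceeds the best open-loop score by half.
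The hardness comes from the order in which the teams must commit themselves. We control that order through the equilibrium headings of \cite{DS}.

\section{PROBLEM FORMULATION}

The Target is a compact convex subset of the plane with nonempty interior and perimeter length $L$. It translates with velocity $[v_T,0]$, and we work in the frame attached to it. There are $N$ Defenders with arc-length coordinates $z_i\in\RR/L\ZZ$, and $M$ Attackers with positions $\mathbf{x}_a$ that start outside the Target. The dynamics are
\begin{equation}
|\dot z_i|\le 1,\qquad \dot{\mathbf{x}}_a=\mathbf{v}_a-[v_T,0],\quad \|\mathbf{v}_a\|\le v_A .
\end{equation}
Teammates may share a position. Following \cite{DS}, we assume:
\begin{itemize}\setlength{\itemindent}{1em}
\item[\textbf{A1})] $0\le v_T<v_A$.
\item[\textbf{A2})] $\bar v:=v_A+v_T<1$.
\end{itemize}
By (A1), an Attacker can move in any direction relative to the Target, and it can also stand still in that frame.

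An Attacker \emph{arrives} when it first touches the Target. If a Defender is at that point, the Attacker is captured and both leave the game. Otherwise the Attacker \emph{scores} and leaves. Simultaneous arrivals are processed one at a time. For $v_T=0$ this is the game of \cite{SPK} with speed ratio $v_A<1$.

\subsection{Game of Degree}

The payoff $J$ is the number of Attackers that score. A Defender strategy $\Gamma$ maps Attacker paths to Defender paths, and its output up to any time depends only on its input up to that time. The Value is
\begin{equation}
V=\min_{\Gamma}\ \max_{\mathbf{x}_1(\cdot),\dots,\mathbf{x}_M(\cdot)} J .
\end{equation}
Our Attacker strategies observe the state only at the start and at one later instant, so our lower bounds do not require the Attackers to know $\Gamma$. The \emph{Game of Kind} with threshold $K$ asks whether $V>K$.

\section{UNROLLED TARGET}

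We first bound the Value for a general convex Target. The upper bound comes from unrolling the perimeter onto an infinite line.

\subsection{Coalitions}

The \emph{shadow} $\sigma$ of an Attacker is the coordinate of the nearest point of the Target, followed continuously as a real number. Projection onto a convex set does not increase length, so $|\dot\sigma|\le\bar v$.

Suppose that an Attacker can arrive $\tau$ time units from now with shadow $p$. A Defender can meet this arrival exactly when it lies, modulo $L$, in the \emph{response interval} $[p-\tau,p+\tau]$. Each Attacker thus has a nonempty family of intervals, which reduces to the single point $p$ on arrival. Since $|p-\sigma|\le\bar v\tau$,
\begin{equation}\label{eq:shadow}
[p-\tau,p+\tau]\supseteq[\sigma-(1-\bar v)\tau,\ \sigma+(1-\bar v)\tau].
\end{equation}
In particular, every interval of an Attacker contains its shadow.

The \emph{$m$-fold cover} is the circle $\RR/mL\ZZ$ with $m$ copies of every agent. The copies are obtained by shifting positions, shadows and intervals by multiples of $L$. A \emph{coalition} $S$ is any subset of its $mN$ Defenders. It \emph{stops} an Attacker of the cover if every interval of that Attacker contains a member of $S$. Let $b(S)$ be the number of Attackers that are not stopped, and put
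\begin{align}
G(S)&=|S|-\#\{\text{Attackers stopped by }S\},\\
F(S)&=b(S)-(mN-|S|)=m(M-N)+G(S).\label{eq:F}
\end{align}
Finally, define
\begin{equation}
Q_m=\max_S F(S),\qquad \rho=\sup_{m\ge1}Q_m/m .
\end{equation}
We have $0\le\rho\le M$. The number $Q_1$ is the open-loop form of the local game bound of \cite{SK18,SPK}, written as in the K\"onig--Hall deficiency formula for matchings.

\subsection{Defender Strategy}

Let $N\ge1$, and place copies of all agents on $\RR$ with period $L$. Index the Defenders by $\ZZ$ so that $z_{j+N}=z_j+L$. Let $f_t(x,y)$ count the Attacker copies that have, at time $t$, an interval inside the open interval $(x,y)$. It has three properties.
\begin{itemize}\setlength{\itemindent}{1em}
\item[\textbf{F1})] It is finite, nonincreasing in $x$ and nondecreasing in $y$. It is unchanged when $(x,y)$ is shrunk by a sufficiently small amount.
\item[\textbf{F2})] $f_t(x,y)+f_t(y,y')\le f_t(x,y')$ for $x\le y\le y'$.
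\item[\textbf{F3})] $f_{t+\delta}(x+\delta,y-\delta)\le f_t(x,y)$ for $\delta\ge0$.
\end{itemize}
A counted copy has its shadow in $(x,y)$, which gives finiteness and (F2). Shrinking is possible because response intervals are closed. Property (F3) holds because an arrival that is possible at time $t+\delta$ was already possible at time $t$.

A \emph{ranking with budget $q$} is a strictly increasing integer sequence with $r_{j+N}=r_j+N+q$. Given a ranking, we call the positions $z$ \emph{feasible} at time $t$ if
\begin{equation}\label{eq:feasible}
f_t(z_i,z_j)<r_j-r_i\quad\text{for all }i<j .
\end{equation}
The first lemma uses the standard longest-path solution of difference constraints.

\begin{lm}\label{lm:rank}
Let $q\ge0$ be an integer. If $\rho\le q$ and $z$ is nondecreasing, then $z$ is feasible for some ranking with budget $q$. Conversely, if $z$ is feasible for such a ranking, whether or not it is nondecreasing, then $\rho\le q$.
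\end{lm}

\begin{proof}
Give a step $i<j$ the weight $f_t(z_i,z_j)+1$. If $z$ is nondecreasing, a chain of steps from $i$ to $i+mN$ defines a coalition $S$ of the $m$-fold cover. The copies counted in its steps are not stopped, and they are distinct because their shadows lie in disjoint gaps of one period. Hence the chain has weight at most
\[
b(S)+|S|\le Q_m+mN\le m(N+q).
\]
Let $r_j$ be the maximum of $k(N+q)$ plus the weight of a chain from $kN$ to $j$, over all $k\in\ZZ$ and all such chains. Appending a step to the next multiple of $N$ shows that $r_j$ is finite. By construction, $r_{j+N}=r_j+N+q$ and $r_j\ge r_i+f_t(z_i,z_j)+1$ for $i<j$.

For the converse, regard a nonempty coalition as a subset of $\ZZ$ with period $mN$. Since $z_i\to\pm\infty$ as $i\to\pm\infty$, an interval that misses $S$ lies in $(z_i,z_j)$ for two consecutive indices $i<j$ of $S$. Summing \eqref{eq:feasible} over one period gives $b(S)+|S|\le m(N+q)$, that is, $F(S)\le mq$. For $S=\emptyset$, let $k\to\infty$ in
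\[
kM-O(1)\le f_t(z_0,z_0+kL)<k(N+q).
\]
This gives $M-N\le q$, as required.
\end{proof}

\begin{lm}\label{lm:keep}
If $z$ is feasible for a ranking, the Defenders have a strategy that keeps it feasible up to and including the time of the next arrival.
\end{lm}

\begin{proof}
First consider one step from $t$ to $t+\delta$. Write $f=f_{t+\delta}$ and $y_j=z_j+\delta$, and set
\begin{equation}\label{eq:step}
z_j'=\max\{x\le y_j:\ f(y_i,x)<r_j-r_i\ \ \forall\, i<j\}.
\end{equation}
The set contains $z_j-\delta$ by (F3), and it is a closed half-line by (F1). Thus $|z_j'-z_j|\le\delta$, and clearly $z'_{j+N}=z'_j+L$.

Suppose that $f(z_j',z_k')\ge r_k-r_j$ for some $j<k$. The definition of $z_k'$ forces $z_j'<y_j$. By (F1), there is $x\in(z_j',y_j]$ with $f(x,z_k')\ge r_k-r_j$. By the definition of $z_j'$, there is $i<j$ with $f(y_i,x)\ge r_j-r_i$. Both counts are positive, so $y_i<x<z_k'$. Now (F2) gives $f(y_i,z_k')\ge r_k-r_i$, which contradicts \eqref{eq:step}. Therefore $z'$ is feasible. It is also the largest feasible sequence below $y$, since a feasible $z''\le y$ satisfies $f(y_i,z_j'')\le f(z_i'',z_j'')<r_j-r_i$.

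Take the starting time to be zero, and let $z^{(l)}$ be the result of iterating \eqref{eq:step} with $\delta=2^{-l}$. By maximality and induction over the steps, $z^{(l+1)}\le z^{(l)}$ on the coarser grid. The iterates therefore converge at dyadic times, and the limit extends to 1-Lipschitz paths $z(t)$. Approaching $t$ from the left shows that $z(t)$ depends only on the Attacker paths up to time $t$.

If \eqref{eq:feasible} failed at time $t$, it would also fail for a slightly smaller gap by (F1). By (F3), it would then fail for $z^{(l)}$ at a dyadic time $t'\le t$, with $t'$ close to $t$ and $l$ large. This is impossible.
\end{proof}

An Attacker \emph{ignores} a point $p_0$ if each of its initial intervals contains one of its initial intervals that is disjoint from $p_0+L\ZZ$. Otherwise it \emph{contests} $p_0$.

For example, an Attacker that can arrive in time $T$ ignores every point farther than $4T/(1-\bar v)$ from its shadow along the perimeter. Indeed, by \eqref{eq:shadow}, the intervals with $\tau\ge2T/(1-\bar v)$ contain the interval of that arrival. All other intervals lie within $4T/(1-\bar v)$ of the shadow.

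\begin{theorem}[Convex Target]\label{thm:convex}
Under (A1) and (A2), every initial condition satisfies
\begin{equation}
Q_1\le V\le\lceil\rho\rceil .
\end{equation}
If some point is contested by at most $\mu$ Attackers, then $\lceil\rho\rceil\le Q_1+\mu$. In particular, $V=Q_1$ if some point is uncontested.
\end{theorem}

\begin{proof}
For the lower bound, take a coalition $S$ that attains $Q_1$. Each Attacker that is not stopped follows a path whose interval misses $S$. Only the $N-|S|$ other Defenders can capture these Attackers, so $J\ge F(S)$.

For the upper bound, the Defenders sort their indices, take a ranking with budget $\lceil\rho\rceil$, and follow Lemma~\ref{lm:keep} until the next arrival. By Lemma~\ref{lm:rank}, $\lceil\rho\rceil$ has not increased at that time. If the Attacker scores, no coalition stops any of its copies, so its removal lowers $\rho$ by one.

If it is captured, remove the $m$ copies of the Attacker--Defender pair one at a time. Let $S$ be a coalition after one such removal. If no member of $S$ is at the capture point, then restoring the pair adds one unstopped Attacker and one Defender outside $S$. Otherwise, restore the pair and put its Defender in $S$. In both cases the number of unstopped Attackers minus the number of Defenders outside $S$ is unchanged. Hence a capture does not increase any $Q_m$.

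The Defenders repeat this procedure after each arrival time. If no Defender remains, $\rho$ is simply the number of remaining Attackers. Thus the score so far plus $\lceil\rho\rceil$ never exceeds its initial value, which proves the upper bound.

For the last claim, cut the $m$-fold cover at the copies of $p_0$. A coalition $S$ splits into $m$ coalitions $S_1,\dots,S_m$ of the original perimeter. Consider an unstopped copy of an Attacker that ignores $p_0$. It has an interval that misses $S$ and lies in a single piece $l$, so $S_l$ does not stop this Attacker. Different copies of it use different pieces, by \eqref{eq:shadow}. Therefore $b(S)\le\sum_l b(S_l)+m\mu$, and $Q_m\le m(Q_1+\mu)$.
\end{proof}

\section{CIRCULAR TARGET}

We now reduce 3-SAT to the game on a disk. Take a formula with $n/4$ clauses of three literals each. Form a graph $H$ on $\{0,\dots,n\}$ in which $4l-3$, $4l-2$ and $4l-1$ represent the literals of clause $l$. Edges join complementary literals, and the multiples of four are isolated. As in Karp's reduction to the clique problem \cite{Karp}, the formula is satisfiable exactly when some independent set of $H$ meets every clause.

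Each vertex will be a cluster of Defenders at the top of the disk. The Attackers benefit from bypassing one cluster. Their choice determines a short arc at the bottom whose Defenders are bypassed as well. The bottom Defenders must overcrowd one of these arcs, but they can choose which. Before they choose, the Attackers must narrow their candidates to an independent set.

\subsection{Solution Characteristics Near the Top}

The game is invariant under a common scaling of space and time. We give the disk the perimeter $4\Lambda$, where $\Lambda=C_0n^2$ and $C_0$ is a large integer. The constant $C_0$ depends only on the speeds, as do the constants in $O(\cdot)$, which are independent of $C_0$. The coordinates $0,\Lambda,2\Lambda,3\Lambda$ are the top, front, bottom and rear points. ``Right'' means increasing coordinate.

Let $(x,h)$ be Cartesian coordinates with origin at the top point, so that the disk lies in $h\le0$. Define
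\begin{equation}
k_\pm=\frac{\sqrt{(1\pm v_T)^2-v_A^2}}{v_A},\qquad
\theta=\frac{v_A(k_++k_-)}{2},
\end{equation}
and note that $0<\theta<1$. For an Attacker at $(x,h)$, put
\begin{equation}
u=x-k_+h,\qquad w=x+k_-h .
\end{equation}
These are the two Defender positions on the Barrier for the infinite line in \cite{DS}. Since $v_A(1+k_\pm^2)^{1/2}=1\pm v_T$, $v_T<1/2$ and $|\dot h|\le v_A$, we have
\begin{equation}\label{eq:rates}
\dot u\le1,\quad \dot w\ge-1,\quad |\dot u|,|\dot w|\le2,\quad \dot w-\dot u\ge-2\theta .
\end{equation}
Full speed in the inertial direction $[1,-k_+]$ gives $\dot u=1$, and full speed in the direction $[-1,-k_-]$ gives $\dot w=-1$. We call these the \emph{right} and \emph{left headings}. They are the equilibrium headings of \cite{DS}.

Fix a rational $\kappa$ with $0<\kappa\le(1-\theta)/4$, let $\alpha=\kappa/100$, and set
\begin{equation}
(t_3,\ \eta_2,\ t_2,\ t_1,\ \eta_1,\ \zeta)=(\alpha,\ \alpha^2,\ \alpha^3,\ \alpha^4,\ \alpha^5,\ \alpha^6).
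\end{equation}

\begin{lm}\label{lm:top}
Let $C_0$ be large, and consider an Attacker with $u,w\in[-1,n+1]$, $w-u\ge1/2$, and shadow in $(-\Lambda,\Lambda)$.

(a) Each of its intervals contains $[u+\zeta,w-\zeta]$ and has length at least $(w-u)/\theta$.

(b) The right heading gives an interval inside $[u-\zeta,\Lambda)$, and the left heading gives one inside $(-\Lambda,w+\zeta]$.
\end{lm}

\begin{proof}
Every arrival takes time $\tau\ge h/v_A=(w-u)/(2\theta)$, which gives the length bound. The shadow is $O(n)$. By \eqref{eq:shadow}, an interval whose $\tau$ exceeds a suitable constant times $n$ contains $[-1,n+1]$.

For all other arrivals $p=O(n)$, and the arrival point is $(p,0)+O(n^2/\Lambda)$. The final values of $u$ and $w$ are then within $\zeta$ of $p$. By \eqref{eq:rates}, $p-\tau\le u+\zeta$ and $p+\tau\ge w-\zeta$, which proves (a).

On either heading $h$ decreases at a constant positive rate. Over the range $x=O(n)$, the top of the circle is within $O(n^2/\Lambda)$ of $h=0$. The Attacker therefore arrives with $\tau,p=O(n)$. Since $\dot u=1$ or $\dot w=-1$, we obtain $p-\tau\ge u-\zeta$ or $p+\tau\le w+\zeta$, respectively.
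\end{proof}

\subsection{Initial Condition}

Let $R$ be a positive integer, and put
\begin{equation}
Y=2(n+2)R,\qquad B=(n+2)Y .
\end{equation}
Fix an integer $\beta\ge3$ with $(\beta-1)(\beta-2)\ge4/\kappa^2$. For indices in $\{0,\dots,n\}$, define
\begin{align}
X_{cd}&=4B\big\lceil (n/(d-c))^\beta\big\rceil && (d-c\ge2),\\
D(c,d)&=\textstyle\sum_{c'<c,\ d'>d}X_{c'd'} && (c\le d),\\
X_{c,c+1}&=D(c,c+1)+B+Y .\label{eq:adjacent}
\end{align}
The sums $D$ involve only pairs with $d'-c'\ge2$, so these definitions are not circular. There are four kinds of agents.

\emph{Top Defenders.} For $c=0,\dots,n$, cluster $c$ has $D(c,c)+B$ Defenders at coordinate $c$.

\emph{Bottom Defenders.} We write their coordinates as $2\Lambda+y$. There are $R$ of them at each of the $n+2$ points
\[
y=\tfrac12,\ 1,\ 2,\ \dots,\ n,\ n+\tfrac12 .
\]
Their total number is $Y/2$.

\emph{Top Attackers.} For $c<d$, group $(c,d)$ has $X_{cd}$ Attackers at the point where $u=c+\eta$ and $w=d-\eta$. Here $\eta=\eta_1$ if $cd$ is an edge of $H$, and $\eta=\eta_2$ otherwise. This is the only place where the edges of $H$ enter.

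\emph{Axial Attackers.} Groups $k=0,1,2,3$ have sizes $Y,R,R,Y$ and lie on the horizontal line through the center. Group $0$ is in front of the disk and the others are behind it. The minimum arrival time of group $k$ is
\begin{equation}
T_k=\Lambda-k/2+t_1 .
\end{equation}

To allow rounding, the initial values of $u$, $w$ and the minimum arrival times may differ from these values by at most $\zeta$. By \eqref{eq:rates}, $u$ and $w$ for group $(c,d)$ stay within $3\alpha$ of $c$ and $d$ until time $t_3$. Thus Lemma~\ref{lm:top} applies throughout $[0,t_3]$, and no Attacker arrives in this period.

A group $(c',d')$ with $d'-c'\ge2$ is counted exactly once in $\sum_cD(c,c)-\sum_cD(c,c+1)$. Hence there are $\sum_cD(c,c)+n(B+Y)$ top Attackers, and
\begin{equation}\label{eq:count}
N-M=B-nY+(n+2)R-2Y-2R=nR .
\end{equation}
The threshold is
\begin{equation}
K=M-N+B+R .
\end{equation}

\begin{lm}\label{lm:axis}
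Let $C_0$ be large and $t\le t_3$. Consider an Attacker of axial group $k$. Let a top Defender and a bottom Defender bound an arc of length $\ell$ on its side of the disk at time $t$.

(a) If $\ell\le2(T_k-t-\zeta)$, these two Defenders stop it. The same holds for the corresponding copies in any cover.

(b) If it has approached along the axis at full speed and $\ell>2(T_k-t+2\zeta)$, it has an interval strictly inside the arc.
\end{lm}

\begin{proof}
The shadow lies in the arc, and every interval has length at least $2(T_k-t-\zeta)$. This gives (a).

For (b), the Attacker aims at the midpoint of the arc. This point is within $O(n)$ of the axis and is visible from the Attacker. The displacement to it differs from the axial one by $O(n^2/\Lambda)$ along the axis and by $O(n)$ across it. The straight-line travel time is smooth away from zero, positively homogeneous of degree one, and even in the cross component. Since the distance is of order $\Lambda$, the extra time is $O(n^2/\Lambda)\le\zeta$.
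\end{proof}

\subsection{Attacker Winning Scenario}

\begin{lm}\label{lm:yes}
If the formula is satisfiable, then $V\ge K+R/(n+1)$.
\end{lm}

\begin{proof}
Let $C$ consist of the multiples of four and one true literal from each clause. This set is independent. Until time $t_2$, the Attackers act as follows.
\begin{itemize}
\item Axial Attackers approach along the axis at full speed.
\item If $cd$ is an edge with $c<d$, group $(c,d)$ takes the right heading when $c\in C$, and the left heading otherwise.
\item All other top Attackers stand still.
\end{itemize}

The points of $C$ divide $[0,n+1)$ into at most $n+1$ intervals $[c,c+k)$, with $c\in C$ and $k\in\{1,2,3\}$. At time $t_2$, these intervals contain the $y$ coordinates of all $(n+2)R$ bottom Defenders. One interval $[c,c+k)$ therefore contains at least $kR+R/(n+1)$ of them. Let $S$ consist of these Defenders and all of top cluster $c$. The latter lies in $[c-t_2,c+t_2]$.

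Consider a top group $(c',d')$ with $c'\ge c$. We claim that $u-\zeta>c+t_2$. If $c'>c$, this follows from $u\ge c'-3\alpha$. If $c'=c$ and the group stood still, it follows from $\eta_2-2\zeta>t_2$. Otherwise the group took the right heading, so $u\ge c+\eta_1-\zeta+t_2$, and the claim follows from $\eta_1>2\zeta$.

By Lemma~\ref{lm:top}(b), such a group is not stopped. The case $d'\le c$ is symmetric, because an edge group with $d'=c$ has $c'\notin C$ and took the left heading. Hence $S$ stops at most $D(c,c)$ top Attackers.

The front gap of $S$ has length at least $2\Lambda-t_2$, and its rear gap has length at least $2\Lambda-k-t_2$. Since $t_2>2t_1+4\zeta$, Lemma~\ref{lm:axis}(b) shows that axial group $0$ and the axial groups $k'\ge k$ are not stopped. At most $(k-1)R$ axial Attackers are stopped. Consequently,
\[
G(S)\ge B+R+R/(n+1).
\]
The lower bound of Theorem~\ref{thm:convex}, applied at time $t_2$, completes the proof.
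\end{proof}

\subsection{Defender Winning Scenario}

During $[0,t_3]$, half of each top cluster runs right and half runs left, at full speed. At time $t$ the halves of cluster $c$ are at $c\pm t$. Each has at least $B/2\ge Y$ members.

An Attacker of group $(c,d)$ is \emph{blocked by $c$} if it has no interval strictly to the right of $c+t$. It is \emph{blocked by $d$} if it has none strictly to the left of $d-t$. Blocking persists until $t_3$, for the same reason as (F3). By Lemma~\ref{lm:top}(a), no interval lies entirely on the other side of the blocking half. Any member of that half therefore stops the Attacker.

Call a cluster \emph{live} if it blocks fewer than $Y$ Attackers. Only groups that have this cluster as an endpoint are counted. A cluster that ceases to be live does not become live again.

\begin{lm}\label{lm:live}
Whatever the Attackers do, the live clusters form an independent set of $H$ at time $t_1$, and at most one cluster is live at time $t_3$.
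\end{lm}

\begin{proof}
Suppose that an Attacker of group $(c,d)$ is blocked by neither endpoint at time $t$. Lemma~\ref{lm:top}(a) gives $u+\zeta>c+t$ and $w-\zeta<d-t$. On the other hand, \eqref{eq:rates} gives
\[
w-u\ge d-c-2\eta-2\zeta-2\theta t .
\]
Together these imply $(1-\theta)t<\eta+2\zeta<2\eta$. Since $1-\theta\ge400\alpha$, we obtain $t<\eta/\alpha$. Thus all members of an edge group are blocked by time $t_1$, and all top Attackers are blocked by time $t_3$. Each group has at least $2Y$ members, so one of its endpoints then blocks at least $Y$.
\end{proof}

For a set $U$ of top Defenders at time $t_3$, let $g(U)$ be $|U|$ minus the number of top Attackers that $U$ stops. Here positions and intervals are taken in $\RR$, without reduction modulo $L$, so these Attackers are also stopped in every cover. Call $U$ \emph{good} if it lies in a single live cluster and meets both of its halves.

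\begin{lm}\label{lm:good}
We always have $g(U)\le B$. If $U$ is not good, then $g(U)\le B-Y$.
\end{lm}

\begin{proof}
The empty set has $g=0$. By Lemma~\ref{lm:top}(a), any member of cluster $c$ stops the $D(c,c)$ Attackers in the groups with $c'<c<d'$. A nonempty subset of this cluster therefore has $g\le B$. If it misses one half, it has at least $Y$ fewer members than the cluster. If it meets both halves and the cluster is not live, it stops at least $Y$ further Attackers.

Next take members of two clusters $c<d$, and let $\Delta=d-c$. Consider the groups with
\begin{equation}\label{eq:pincer}
0\le c'-c\le\kappa\Delta,\qquad 0\le d-d'\le\kappa\Delta .
\end{equation}
Their intervals contain $(c'+d')/2$, which lies between the two Defenders. They have length at least
\[
\big((1-2\kappa)\Delta-6\alpha\big)/\theta\ \ge\ \Delta+2\alpha ,
\]
because $1-2\kappa-\theta\ge200\alpha$. The Defenders are at most $\Delta+2\alpha$ apart, so together they stop these groups. Let $P(c,d)$ be the total size of the groups in \eqref{eq:pincer}. We claim that
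\begin{equation}\label{eq:exclusion}
P(c,d)-D(c,d)\ge B+Y .
\end{equation}

For $\Delta=1$ this is \eqref{eq:adjacent}. For $\Delta\ge2$, there are $(\lfloor\kappa\Delta\rfloor+1)^2$ groups in \eqref{eq:pincer}. Each has $2\le d'-c'\le\Delta$, since $\kappa<1/4$. Hence
\[
P(c,d)\ge4B(n/\Delta)^\beta\max\{1,\kappa^2\Delta^2\}.
\]
At most $j-1$ groups in $D(c,d)$ have $d'-c'=\Delta+j$, so
\begin{align*}
D(c,d)&\le8Bn^\beta\sum_{j\ge2}\frac{j-1}{(\Delta+j)^\beta}
\le8Bn^\beta\int_0^\infty\!\frac{s\,ds}{(\Delta+s)^\beta}\\
&=\frac{8Bn^\beta\Delta^{2-\beta}}{(\beta-1)(\beta-2)}\le\frac{P(c,d)}{2}.
\end{align*}
Thus $P(c,d)-D(c,d)\ge2B$, which proves \eqref{eq:exclusion}.

Finally, let $U$ meet exactly the clusters $c_1<\dots<c_j$, where $j\ge2$. The groups with some $c_i$ strictly between their endpoints have total size
\[
\textstyle\sum_{i\le j}D(c_i,c_i)-\sum_{i<j}D(c_i,c_{i+1}).
\]
The groups counted by the numbers $P(c_i,c_{i+1})$ are distinct from these and from one another. All of them are stopped. By \eqref{eq:exclusion},
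\[
g(U)\le jB-(j-1)(B+Y)\le B-Y . \qedhere
\]
\end{proof}

\begin{lm}\label{lm:no}
If the formula is not satisfiable, then $V\le K$.
\end{lm}

\begin{proof}
The top Defenders move as described, and the bottom Defenders wait until $t_1$. By Lemma~\ref{lm:live}, some clause $\{e-2,e-1,e\}$ then has no live cluster. During $[t_1,t_3]$, the bottom clusters at $y=1,\dots,e$ run right and those at $y=e+1,\dots,n$ run left. The two end clusters stand still.

Put $\omega=t_3-t_1$. At time $t_3$, no bottom Defender has its $y$ coordinate closer than $\omega$ to an integer. Each unit interval $(i,i+1)$ contains at most $R$ of them, except for $(e,e+1)$.

We show that at this time every coalition $S$ of every $m$-fold cover satisfies
\begin{equation}\label{eq:goal}
G(S)\le m(B+R).
\end{equation}
The coalition has $m$ top parts $U$ alternating with $m$ bottom parts $W$, any of which may be empty. Let $g'(W)$ be $|W|$ minus the number of axial Attackers that $S$ stops on the two sides adjacent to $W$. Each Attacker copy is associated with just one part, so
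\[
\textstyle G(S)\le\sum_U g(U)+\sum_W g'(W).
\]
We always have $g'(W)\le Y/2$. We claim that $g'(W)\le R$ when both neighboring top parts are good.

By Lemma~\ref{lm:live}, these parts belong to copies of the same cluster $c$, and $c\notin\{e-2,e-1,e\}$. After a shift by a multiple of $L$, they contain Defenders at $c+t_3$ and $4\Lambda+c-t_3$.

If $W$ has a member with $y\le c-\omega$, that member and the first Defender bound a front arc of length at most $2\Lambda-2t_3+t_1$. If it has a member with $y\ge c+k+\omega$, where $k\in\{1,2,3\}$, that member and the second Defender bound a rear arc of length at most $2\Lambda-k-2t_3+t_1$. Since $2\zeta\le t_1$, Lemma~\ref{lm:axis}(a) shows that axial group $0$ is stopped in the first case and axial group $k$ in the second.

If group $0$ or group $3$ is stopped, then $g'(W)\le Y/2-Y<0$. Otherwise, take the least $k\in\{1,2,3\}$ for which all members of $W$ have
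\[
c-\omega<y<c+k+\omega .
\]
The groups $1,\dots,k-1$ are stopped. The members of $W$ in fact lie in $(c,c+k)$, which does not contain $(e,e+1)$. Hence $g'(W)\le kR-(k-1)R=R$, as claimed.

By Lemma~\ref{lm:good}, a top part that is not good contributes at most $B-Y$. It has at most two neighboring bottom parts, and together they contribute at most $Y$. This proves \eqref{eq:goal}. By \eqref{eq:F}, we have $\rho\le K$ at time $t_3$. From then on the Defenders follow Theorem~\ref{thm:convex}.
\end{proof}

The two scenarios give the main result.

\begin{theorem}[Circular Target]\label{thm:disk}
Fix rational speeds satisfying (A1) and (A2), and fix $\varepsilon\in(0,1)$. Let the Target be the unit disk. The input lists each Defender's position as a rational fraction of the perimeter and each Attacker's position in rational Cartesian coordinates. The following problems are NP-hard:

(i) deciding whether $V>K$ for a given integer $K$;

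(ii) computing $V$ within an additive error $(N+M)^{1-\varepsilon}$.

Both remain NP-hard when $M<N$ and every coordinate has $O(\log(N+M))$ bits.
\end{theorem}

\begin{proof}
Take $R=(n+1)n^j$ in the construction, where $j$ is a constant. By Lemmas~\ref{lm:yes} and \ref{lm:no}, a satisfiable formula gives $V\ge K+n^j$, and an unsatisfiable formula gives $V\le K$.

We have $N+M\le n^{j+C_1}$ for a constant $C_1$ that depends only on the speeds. Choose $j$ so large that $n^j>2n^{(j+C_1)(1-\varepsilon)}$ for all $n\ge4$. An answer to either (i) or (ii) then decides satisfiability.

By \eqref{eq:count}, $M<N$. Since $\Lambda=C_0n^2$ and the rounding tolerance $\zeta$ is constant, $O(\log n)$ bits per coordinate suffice after rescaling to the unit disk. The instance can therefore be written in polynomial time.
\end{proof}

Both theorems remain true if Defenders survive their captures. The upper bounds are unaffected. For the lower bounds the Attackers time their arrivals to prevent repeated captures, as in \cite{SK18}.

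In detail, let $d(p)$ be the arc distance from $p$ to $S$, or a large constant if $S$ is empty. By (A1), an unstopped Attacker can reach an open set of points $p$ in time less than $d(p)$. Choose distinct such points $p_a$. For a common $\lambda<1$ close to one, each Attacker waits so that it arrives after exactly $\lambda d(p_a)$. Any two of these arrivals differ in time by less than their arc distance, so no Defender can meet both.

\section{EXAMPLE}

A small configuration shows how the covers account for the Attackers' use of feedback. Take the stationary unit disk and any $v_A\in(0,1)$. Place $4k$ Defenders at each of three equally spaced points. Place $3k$ Attackers on each ray through the midpoint of a gap, at distance $v_A\pi/3$ from the disk. Then $N=12k$ and $M=9k$.

\subsection{Defender Guarantee}

Every interval contains the Attacker's midpoint and has length at least $2\pi/3$. A group is therefore stopped by any coalition that meets both adjacent clusters. A coalition that meets $j$ of the $3m$ clusters of a cover has
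\[
G(S)\le4kj-3k\max\{0,2j-3m\}\le6km .
\]
Hence $V\le\lceil\rho\rceil\le3k$. For $m=1$ the first bound is at most $5k$. Two full clusters attain it, because the other two groups can aim slightly away from them. Thus $Q_1=2k$. By Hall's theorem, no attack announced in advance can guarantee more.

\subsection{Attacker Guarantee}

The Attackers move radially for time $\pi/6$. Every Defender is then at least $\pi/6$ from each midpoint. Call it \emph{committed} to a midpoint if equality holds, which can happen for at most one midpoint.

Each group now shifts its aim slightly toward the side with fewer committed Defenders. The shift changes its travel time only to second order, so only the committed Defenders on that side can reach it. At most $N/2=6k$ Attackers are captured. Therefore $V=\lceil\rho\rceil=3k$.

\section{CONCLUSIONS}

We considered the team version of guarding a translating Target with attached Defenders, under (A1) and (A2). Unrolling the perimeter gives a guaranteed defense for every convex Target, and this defense is optimal when some point is uncontested. Without that condition, the Value is NP-hard to compute, or to approximate within $(N+M)^{1-\varepsilon}$, already on a disk. Unless $\mathrm{P}=\mathrm{NP}$, no pair of polynomial-time computable upper and lower bounds can agree on all initial conditions.

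The reduction uses a positive threshold and the strict inequality in (A2). It does not settle the complexity of deciding whether $V=0$, or the case $v_A+v_T=1$. Whether the Game of Kind belongs to NP also remains open.

\end{document}
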